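# Width Guarantees Consensus in Every Fixed Topology Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed step size, consensus-based distributed SGD (CDSGD) is SGD on a Lyapunov function: the sum of the agents' losses plus a disagreement penalty. For nonconvex losses this function can have local minima at which the agents disagree, and existing general guarantees need a step size below the spectral gap of the network. We show that width removes this restriction. Consider factorized models of width $p$, such as quadratic networks, with a rank-$r$ target and local losses of condition number $\kappa$. If $p\ge 10^4\kappa^2r$, then on every connected graph and at every step size, every second-order critical point of the Lyapunov function is a global minimizer in exact consensus. A single agent already needs width of order $\kappa^2r$ in the worst case, so decentralization costs only a constant factor. We extend the result to agents that cannot learn the target alone. We then prove global convergence from independent initializations, with an iteration bound for noisy gradients that on planar networks is independent of the number of agents. For deep ReLU networks, we prove consensus and optimality at every local minimum whose last hidden layer is well conditioned and has no dominant neuron.

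## 1 Introduction

We study when agents that train a nonconvex model over a fixed network end up with one common, optimal model. Jiang, Balu, Hegde and Sarkar [1] analyzed CDSGD through the Lyapunov function

$$V(\mathbf x)=\sum_{j=1}^N f_j(x^j)+\frac1{2\alpha}\|\mathbf x\|^2_{I-\Pi},\tag{1}$$

where $\alpha$ is the step size and $\Pi$ is the agent interaction matrix. For nonconvex losses they bounded the average of $\|\nabla V\|^2$, and they bounded the disagreement by $O(\alpha/(1-\lambda_2(\Pi)))$. They left open how consensus depends on the learning rate, and what happens with extremely non-IID data.

The disagreement bound is useful only when $\alpha$ is small compared with the spectral gap $1-\lambda_2(\Pi)$. On a ring this means $\alpha\ll N^{-2}$. For general losses the restriction is necessary: above the gap, $V$ can have stable points of disagreement even if the loss has no spurious local minimum (Proposition 1). We show that these points disappear once the model is wide enough, and that the required width does not depend on the network.

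**Table 1: Guarantees with a fixed step size**

| Work | Loss | Optimality | Role of the network |
|---|---|---|---|
| [1] | nonconvex | bound on $\nabla V$ | disagreement $O(\alpha/\text{gap})$ |
| [7] | nonconvex | near a second-order point | disagreement $O(\alpha/\text{gap})$ |
| [6] | convex | global | no gap needed |
| [10] | factorized, one factor private | global | exact consensus, any graph |
| [12] | factorized, $p\gtrsim\kappa^2r$ | global | single agent |
| This paper | factorized, $p\gtrsim\kappa^2r$, all weights shared | global | exact consensus, any graph |

**Contribution**: Our main result, Theorem 1, shows that $V$ has no spurious second-order critical point when $p\ge10^4\kappa^2r$. The threshold involves neither the graph, its weights, the number of agents, the input dimension, nor the spectrum of the target. Its order is optimal. If only clusters of agents can identify the target, the step size is limited by the connectivity inside a cluster, and not by that of the network.

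Theorems 2 and 3 turn this into global convergence with exact and noisy gradients. Theorem 4 gives a conditional counterpart for ReLU networks of any depth.

**Related work**: The penalty interpretation (1) goes back to [2], and to [3] for nonconvex losses. The analyses [4, 5] give topology-dependent rates, which in the nonconvex case concern first-order stationarity. Vogels, Hendrikx and Jaggi [6] removed the spectral gap for convex losses. The second-order guarantees [7, 8, 9] use a small step size to keep the agents close together.

Zhu et al. [10] proved exact consensus for matrix factorization when each agent keeps one factor private. There, a scaling symmetry forces consensus at every critical point. This fails when all weights are shared, because disagreeing critical points then exist at every width. Maros and Scutari [11] treat decentralized matrix sensing from a small initialization, under a condition that involves network connectivity.

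The two closest results come from other areas. For a single agent, Zhang [12] proved that $p\ge r$ and $p>(\kappa-1)^2r/4$ exclude spurious second-order points. For agents constrained to a sphere or a Stiefel manifold, with no loss to minimize, synchronization on every connected graph was proved by Markdahl, Thunberg and Gonçalves [13] and sharpened by McRae and Boumal [14]; see also [15]. Theorem 1 combines both conclusions, up to constants, for unconstrained models with differing losses.

From [13, 14], and from the stability theory of harmonic maps [16], we borrow the idea of summing the second variation over a family of vector fields. Our new ingredient is a family defined on the whole parameter space, including rank-deficient points, that controls loss and disagreement together. Theorem 4 adapts the full-rank criterion of Nguyen and Hein [17]. As in [18], our noise analysis projects the iterates on directions of negative curvature.

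Section 2 states the assumptions, Section 3 gives the algorithm and the tools, and Section 4 gives the main results. Section 5 contains examples and Section 6 concludes. All proofs are in the supplementary Section 7.

## 2 Formulation

Norms are Euclidean (Frobenius for matrices) unless marked otherwise. The matrix $\Pi=(\pi_{jl})$ is symmetric and nonnegative, its rows sum to one, and its graph is connected. For families $\mathbf u=(u^j)$ and $\mathbf v=(v^j)$ indexed by the $N$ agents, let

$$\mathcal D(\mathbf u,\mathbf v)=\sum_{j<l}\pi_{jl}\langle u^j-u^l,v^j-v^l\rangle,\qquad \mathcal D(\mathbf u)=\mathcal D(\mathbf u,\mathbf u)=\|\mathbf u\|^2_{I-\Pi}.$$

Except in Theorem 4, a model is a matrix $x\in\mathbb R^{d\times p}$ and

$$f_j(x)=\phi_j(xx^T),$$

where $\phi_j$ is defined on symmetric $d\times d$ matrices. We call $p$ the width.

**Definition 1.** A point $\mathbf x$ is *second-order critical* if $\nabla V(\mathbf x)=0$ and $\nabla^2V(\mathbf x)\succeq0$.

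**Assumption 1.**

a) Each $\phi_j$ is nonnegative, convex, $C^3$ and $L$-smooth.

b) $\nabla^2\phi_j(X)[Z,Z]\le\gamma\|Z\|^2$ whenever $\operatorname{rank}Z\le2$.

c) There is a matrix $M\succeq0$ of rank $r\ge1$ with $\phi_j(M)=0$ for all $j$.

d) There is $R\ge1$ such that $f_j(x)\ge f_j(0)+\|x\|$ for all $j$ whenever $\|x\|\ge R/2$.

One can always take $\gamma=L$, but $\gamma$ may be much smaller. We write $\mathcal B=\{x:\|x\|\le R\}$.

**Assumption 2.** There are $H>0$ and a partition of the agents into connected *clusters* $S$ such that

$$\frac1{|S|}\sum_{j\in S}\phi_j(X)\ge\frac H2\|X-M\|^2\quad\text{for all }X\succeq0.$$

Let $\lambda_S$ be the smallest positive eigenvalue of the Laplacian with weights $(\pi_{jl})_{j,l\in S}$, and let $\lambda_S=\infty$ if $|S|=1$. Define

$$\kappa=\gamma/H,\qquad \bar\alpha=\frac{\min_S\lambda_S}{8LR^2}.$$

Taking $X=M+vv^T$ shows that $H\le\min(\gamma,L)$, so $\kappa\ge1$.

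In the basic case every cluster is a single agent. This is the relevant case for identical objectives, the setting of [1]. Then $\bar\alpha=\infty$, and Assumption 1(d) holds automatically because $f_j$ grows quartically. Larger clusters allow data so heterogeneous that no agent can identify $M$ alone.

## 3 Algorithm

### 3.1 Consensus distributed SGD

We use the update of [1] without modification:

$$x^j_{k+1}=\sum_l\pi_{jl}x^l_k-\alpha g_j(x^j_k),\qquad g_j(x_k^j)=\nabla f_j(x_k^j)+\sigma\omega_k^j.$$

Equivalently, $\mathbf x_{k+1}=\mathbf x_k-\alpha(\nabla V(\mathbf x_k)+\sigma\boldsymbol\omega_k)$.

The next two assumptions are needed only for statements about the iterates. Fix $\Lambda\ge\max(R,\operatorname{tr}M)$ that also bounds, on $\mathcal B$ and for all $j$, the quantities $f_j$, $\|\nabla f_j\|$, $\|\nabla^2f_j\|_{\rm op}$ and the Lipschitz constant of $\nabla^2f_j$.

**Assumption 3.** For all $j$, $\pi_{jj}\ge2/3$ and $x_0^j\in\mathcal B$. The step size satisfies $\alpha\le\min\{\bar\alpha,1/(4\Lambda^2)\}$.

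The diagonal condition can be arranged on any graph by using $(2I+\Pi)/3$.

**Assumption 4.**

a) Given the past, the $\omega_k^j$ are independent across agents and centered, with $\mathbb E\|\omega_k^j\|^4\le1$ and covariance at least $\Lambda^{-1}I$.

b) Almost surely, $\|g_j(x)\|\le\Lambda$ on $\mathcal B$, and $\langle g_j(x),x\rangle\ge\|x\|$ when $R/2\le\|x\|\le R$.

For suitable $\Lambda$, this covers a mini-batch gradient with batch size of order $\sigma^{-2}$, plus a uniformly random perturbation of norm $\sigma/2\le1$. The sample losses should be convex in $xx^T$, satisfy Assumption 1(d), and have uniformly bounded gradients on $\mathcal B$.

### 3.2 Tools for convergence analysis

The first lemma says that $V$ controls the distance to the target.

**Lemma 1.** Under Assumptions 1 and 2, if $\alpha\le\bar\alpha$ and $\mathbf x\in\mathcal B^N$, then

$$\frac H4\sum_j\|x^j(x^j)^T-M\|^2\le V(\mathbf x).$$

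For one agent, a direction of negative curvature can be built from the smallest singular vector of $x$. That vector is discontinuous in $x$, so two neighbors could choose very different directions and pay a large disagreement penalty. The next lemma supplies directions that vary slowly with $x$. It involves neither the losses nor the graph.

**Lemma 2.** Let $M\succeq0$ have rank $r\ge1$, and suppose $\theta:=\sqrt{r/p}\le1/100$. There are smooth maps $\xi_1,\dots,\xi_{rp},\zeta$ from $\mathbb R^{d\times p}$ to itself such that, for all $x$ and $x'$:

a) $\sum_i\xi_i(x)\xi_i(x)^T=M+\zeta(x)x^T+x\zeta(x)^T$.

b) Each $Z_i=x\xi_i(x)^T+\xi_i(x)x^T$ has rank at most two, and $\sum_i\|Z_i\|^2\le25\theta\|xx^T-M\|^2$.

c) $\sum_i\|\xi_i(x)-\xi_i(x')\|^2\le\frac18\|x-x'\|^2$ and $\|\zeta(x)-\zeta(x')\|\le\frac1{16}\|x-x'\|$.

d) $\sum_i\|\xi_i(x)\|^2\le2\operatorname{tr}M$ and $\zeta(0)=0$.

We apply the same maps at every agent, setting $\boldsymbol\xi_i=(\xi_i(x^j))_j$ and $\boldsymbol\eta=(x^j+2\zeta(x^j))_j$.

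**Lemma 3.** Under Assumptions 1 and 2, let $p\ge10^4\kappa^2r$ and $\alpha\le\bar\alpha$. Then for every $\mathbf x\in\mathcal B^N$,

$$\tfrac12V(\mathbf x)\le\langle\nabla V(\mathbf x),\boldsymbol\eta\rangle-\sum_i\nabla^2V(\mathbf x)[\boldsymbol\xi_i,\boldsymbol\xi_i].\tag{2}$$

Inequality (2) plays the role that strong convexity of $V$ plays in [1]. The last lemma shows that noisy CDSGD spends most of its time at points with few unstable directions per agent. Below, $C$ denotes quantities bounded by a fixed polynomial in $\Lambda$, and $\bar{\mathbb E}=\frac1T\sum_{k=0}^{T-1}\mathbb E$.

**Lemma 4.** Under Assumptions 1–4, let $\varepsilon\in(0,1]$, $\sigma>0$ and $T\ge(\alpha\sigma)^{-2}$. Let $\iota_k$ be the number of eigenvalues of $\nabla^2V(\mathbf x_k)$ below $-\varepsilon$. Then

$$\bar{\mathbb E}\|\nabla V(\mathbf x_k)\|^2\le CN\sigma^2,\qquad \bar{\mathbb E}\,\iota_k\le CN\sigma^{1/2}\alpha^{-1}\varepsilon^{-5/2}.$$

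## 4 Main Results

We begin with the stable points of CDSGD.

**Theorem 1 (Consensus and optimality on every network).** Let $p\ge10^4\kappa^2r$. The following hold for every $N$ and every $\Pi$.

a) Under Assumptions 1 and 2, let $\alpha\le\bar\alpha$; in the basic case, $\alpha>0$ is arbitrary. Then every second-order critical point of $V$ satisfies

$$x^1=\dots=x^N\quad\text{and}\quad x^1(x^1)^T=M.$$

b) Suppose instead that the $\phi_j$ are any $C^2$, $H$-strongly convex functions that satisfy Assumption 1(b). They need not have a common minimizer. Then for every $\alpha>0$, every second-order critical point satisfies

$$\sum_jf_j(x^j)+\frac3{8\alpha}\mathcal D(\mathbf x)\le\min_{M\succeq0,\ \operatorname{rank}M\le r}\ \sum_j\phi_j(M).$$

Part (b) says that the total training loss at a stable point is never worse than that of the best centralized model of rank $r$. The next proposition shows that the width condition has the right order, and that a benign single-agent loss is not enough.

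**Proposition 1 (Width is necessary).**

a) For all $p\ge r\ge1$ there is a quadratic $\phi$, with $d=p+r$ and $\kappa\le7\sqrt{p/r}$, that satisfies Assumptions 1 and 2 and has the following property. If every $\phi_j=\phi$, then $V$ has a second-order critical point with $V>0$, for every $\Pi$ and $\alpha$.

b) For $d=p=r=\kappa=1$ there is a loss whose second-order critical points are all global minimizers, but for which $V$ has a disagreeing strict local minimum. This happens with two agents and $\alpha=2(1-\lambda_2(\Pi))$.

We next turn to the iterates.

**Theorem 2 (Convergence with exact gradients).** Under Assumptions 1–3, let $p\ge10^4\kappa^2r$ and $\sigma=0$. Suppose the $\phi_j$ are all semialgebraic or all real analytic. Then for Lebesgue-almost every $\mathbf x_0\in\mathcal B^N$, all agents converge to the same point $x^*$, and $x^*(x^*)^T=M$.

In particular, the agents may draw their initial models independently from any densities on $\mathcal B$. In the basic case the admissible step size does not depend on the network.

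For noisy gradients, define $K(\delta)$ as the smallest $K$ with the following property: the agents can be split into blocks of at most $K$ agents so that the edges between blocks have total weight at most $\delta N$.

**Theorem 3 (Convergence with noisy gradients).** Under Assumptions 1–4, let $p\ge10^4\kappa^2r$ and $\varepsilon\in(0,1]$. If

$$0<\sigma\le\frac{\alpha^2\varepsilon^7}{K(\alpha\varepsilon)^2}\qquad\text{and}\qquad T\ge\frac1{\alpha^2\sigma^2},$$

then from every $\mathbf x_0\in\mathcal B^N$,

$$\frac1T\sum_{k=0}^{T-1}\mathbb E\Big[\frac1N\sum_jf_j(x_k^j)+\frac{\mathcal D(\mathbf x_k)}{2\alpha N}\Big]\le C\varepsilon .$$

*Remark 1.* We always have $K(\delta)\le N$, so the iteration count is polynomial however small the spectral gap is. In a planar graph, removing $O(N/\sqrt K)$ vertices leaves components of size at most $K$ [21]. Each vertex carries edge weight at most one, so $K(\delta)=O(\delta^{-2})$. On rings, trees, two-dimensional grids and all other planar networks, the noise level and the iteration count are therefore independent of $N$. We have not optimized the exponents. The theorem measures disagreement along edges, as it must, since agreement across the whole network takes time of the order of the diameter.

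Finally, consider a ReLU network with $q$ hidden layers $z_h=\max(W_hz_{h-1}+b_h,0)$, $h=1,\dots,q$, and output $A^Tz_q\in\mathbb R^c$. Write $x=(\vartheta,A)$, where $\vartheta$ collects the hidden weights and biases. Neuron $i$ of the last hidden layer has incoming weights $w_i$, a row of $(W_q,b_q)$, and outgoing weights $a_i$, a row of $A$.

Let $\Psi(\vartheta)\in\mathbb R^{n\times m}$ contain the activations of these $m$ neurons on the $n$ distinct training inputs. Let $f_j(x)=\ell_j(\Psi(\vartheta)A)$, with $\ell_j$ convex and differentiable. Fix $R$, and let $G$ be a Lipschitz constant of $\Psi$ on $\{\|\vartheta\|\le R\}$. It can be chosen to depend only on $R$, $q$ and the inputs.

**Theorem 4 (Deep ReLU networks).** For any $\Pi$ and $\alpha>0$, let $\mathbf x$ be a local minimum of $V$. Suppose that for all agents $j$ and neurons $i$,

$$\|\vartheta^j\|\le R,\qquad\|a_i^j\|\le\rho,\qquad\|w_i^j\|\le\rho,\qquad\Psi(\vartheta^j)\Psi(\vartheta^j)^T\succ144\,cq\,G^2\rho^2I .$$

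Then $x^1=\dots=x^N$, and this model globally minimizes every $f_j$.

*Remark 2.* The hypothesis concerns each agent separately and does not require the agents to be close. Width makes it easier to meet. Replacing each last-layer neuron by $k$ copies, with weights divided by $\sqrt k$, preserves the network function, $\|\vartheta\|$ and $\Psi\Psi^T$, and divides $\rho$ by $\sqrt k$. Unlike Theorem 1, this result is conditional: we do not prove that training stays in this region.

## 5 Examples

**Quadratic networks with covariate shift.** A network whose $p$ quadratic neurons are the columns of $x$ computes $z\mapsto z^Txx^Tz$. Let a teacher with $r$ neurons compute $z^TMz$, and let agent $j$ see inputs $z\sim\mathcal N(0,\Sigma_j)$ with $I\preceq\Sigma_j\preceq bI$. With $E=X-M$, half the mean squared error is

$$\phi_j(X)=\|\Sigma_j^{1/2}E\Sigma_j^{1/2}\|^2+\tfrac12(\operatorname{tr}\Sigma_jE)^2 .$$

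This is the basic case with $H=2$ and $\gamma=4b^2$. Hence $O(b^4r)$ neurons suffice on every graph and in every input dimension.

**Two-layer linear networks.** Let $x$ stack two factors $u$ and $v$. Let $f_j=\psi_j(uv^T)+\frac\mu8\|u^Tu-v^Tv\|^2$, where $\psi_j$ is smooth and $\mu$-strongly convex. Following [22], write $f_j=\phi_j(xx^T)$ with

$$\phi_j(X)=\psi_j(X_{12})+\tfrac\mu8\big(\|X_{11}\|^2+\|X_{22}\|^2-2\|X_{12}\|^2\big).$$

This function is $\mu/4$-strongly convex. If the $\psi_j$ share a minimizer of rank $r$, we compare with its balanced factorization in Theorem 1(b) and obtain exact consensus and optimality.

**Extremely non-IID data.** Let the agents on a ring with uniform edge weights cycle through $k$ types of data, which identify $M$ only when combined. Clusters of $k$ consecutive agents have $\lambda_S$ of order $k^{-2}$. The admissible step size is thus governed by $k^{-2}$, whereas the gap of the ring is of order $N^{-2}$. If needed, Assumption 1(d) can be enforced by a convex penalty on large values of $\operatorname{tr}X$.

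## 6 Conclusion and Future Work

For factorized models, the worst-case width that one agent needs also guarantees, up to a constant factor, consensus at a global minimizer on every fixed topology. The learning rate then does not have to shrink with the spectral gap. Open problems include (i) the sharp constant in the threshold, (ii) an iteration bound polylogarithmic in $N$ on all graphs, (iii) the momentum variants in [1], and (iv) showing that training maintains the condition of Theorem 4.

## 7 Supplementary Materials

### 7.1 Proofs of the landscape results

**Proof of Lemma 1.** Fix a cluster $S$ and write $X_j=x^j(x^j)^T$. Let $\bar X$ and $\bar x$ be the averages of $X_j$ and $x^j$ over $S$, and let $\Delta=\sum_{j\in S}\|X_j-\bar X\|^2$.

A nonnegative $L$-smooth function satisfies $\|\nabla\phi_j\|^2\le2L\phi_j$. Hence $\phi_j(\bar X)\le2\phi_j(X_j)+L\|X_j-\bar X\|^2$. By Assumption 2 and $H\le L$,

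$$\frac H4\sum_{j\in S}\|X_j-M\|^2=\frac H4\big(|S|\,\|\bar X-M\|^2+\Delta\big)\le\sum_{j\in S}\phi_j(X_j)+L\Delta .$$

Moreover, $\Delta\le\sum_{j\in S}\|X_j-\bar x\bar x^T\|^2\le4R^2\sum_{j\in S}\|x^j-\bar x\|^2$. By the definitions of $\lambda_S$ and $\bar\alpha$,

$$L\Delta\le\frac1{2\alpha}\sum_{j<l,\ j,l\in S}\pi_{jl}\|x^j-x^l\|^2 .$$

Summing over the clusters proves the lemma. ∎

**Proof of Lemma 2.**

*Construction.* Write $M=\sum_{a=1}^r\mu_ae_ae_a^T$ with $\mu_a>0$ and orthonormal $e_a$. Put

$$P_\perp=I-\sum_ae_ae_a^T,\qquad B=P_\perp x,\qquad E=xx^T-M,\qquad s=\sqrt{rp}.$$

Thus $s=\theta p=r/\theta\ge100$. For each $a$, abbreviate $e=e_a$ and $\mu=\mu_a$, and define

$$t=\mu+\frac{\|B\|^2}s,\qquad Y=\frac x{\sqrt t},\qquad Q=(I_p+Y^TY)^{-1},\qquad\nu=\frac1{\|Q\|},$$

$$y=Y^Te,\qquad w=\frac{2y}{1+\|y\|^2},\qquad F=\tfrac12\|w\|^2YQ-ew^TQ.$$

With $u_1,\dots,u_p$ the standard basis of $\mathbb R^p$, the maps are

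$$\xi_{a,b}=\sqrt\mu\,\nu\,\big[e\,(Qu_b)^T-(YQu_b)\,w^T\big],\qquad\zeta=\sum_a\zeta_a,\qquad\zeta_a=\frac{\mu\nu^2}{\sqrt t}FQ .$$

They are smooth because $t\ge\mu>0$. We will use the elementary bounds

$$\|w\|\le1,\qquad\|Q\|_{\rm op}\le1,\qquad\|YQ\|_{\rm op}\le\tfrac12,\qquad0\preceq YQY^T\preceq I .$$

Let $l_1\ge\dots\ge l_p$ be the eigenvalues of $Y^TY$. Since $x-B$ has rank at most $r$, the Eckart–Young theorem gives $\sum_{i>r}l_i\le\|B\|^2/t\le s$. Therefore

$$\|YQ\|^2=\sum_i\frac{l_i}{(1+l_i)^2}\le\frac r4+s,\qquad\|Q\|^2\ge\sum_{i>r}(1-2l_i)\ge p-r-2s.$$

As $\theta\le1/100$, it follows that

$$\|YQ\|\le1.05\sqrt s,\qquad\nu\le1.05/\sqrt p,\qquad\nu\|YQ\|\le1.11\sqrt\theta.\tag{3}$$

*Parts (a) and (d).* Using $\sum_bu_bu_b^T=I$,

$$\sum_b\xi_{a,b}\xi_{a,b}^T=\mu ee^T+\mu\nu^2\big[\|w\|^2YQ^2Y^T-ew^TQ^2Y^T-YQ^2we^T\big]=\mu ee^T+\zeta_ax^T+x\zeta_a^T .$$

Summing over $a$ gives (a). Also, $\sum_b\|\xi_{a,b}\|^2\le\mu(1+\nu\|YQ\|)^2\le2\mu$, and $F=0$ at $x=0$. This gives (d).

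*Part (b).* With $v=e-Yw$,

$$x\xi_{a,b}^T+\xi_{a,b}x^T=\sqrt{\mu t}\,\nu\,\big[(YQu_b)v^T+v(YQu_b)^T\big],$$

which has rank at most two. We have $Yw=2xx^Te/(t+e^Txx^Te)$ and $xx^Te=\mu e+Ee$. Hence

$$(t+e^Txx^Te)\,v=(t-\mu)e-(2I-ee^T)Ee .$$

Since $BB^T$ has rank at most $p$, we have $t-\mu=\|B\|^2/s\le\|BB^T\|/\sqrt r$. So $t\|v\|\le\|BB^T\|/\sqrt r+2\|Ee\|$. By $\mu\le t$, (3) and Cauchy–Schwarz,

$$\sum_b\|x\xi_{a,b}^T+\xi_{a,b}x^T\|^2\le4\nu^2\|YQ\|^2t^2\|v\|^2\le25\theta\Big(\frac{\|BB^T\|^2}r+\|Ee_a\|^2\Big).$$

Finally, $BB^T=P_\perp EP_\perp$, so $\|BB^T\|^2+\sum_a\|Ee_a\|^2\le\|E\|^2$. Summing over $a$ gives (b).

*Part (c).* It suffices to bound the derivatives in an arbitrary direction $\dot x$ with $\|\dot x\|=1$, and then integrate along segments. Let $\beta_a=\|\dot x^Te_a\|$, so that $\sum_a\beta_a^2\le1$. With $\tau=\dot t/(2t)$,

$$\dot Y=\frac{\dot x}{\sqrt t}-\tau Y,\qquad|\tau|\le\frac{\|B\|}{st}\le\frac1{\sqrt{st}} .$$

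By the elementary bounds and (3), both $\|\dot YQ\|$ and $\|YQ\dot Y^TYQ\|$ are at most $t^{-1/2}+|\tau|\,\|YQ\|\le2.1/\sqrt t$. We also have

$$\dot Q=-(\dot YQ)^TYQ-(YQ)^T\dot YQ,\qquad(YQ)^{\boldsymbol\cdot}=(I-YQY^T)\dot YQ-YQ\dot Y^TYQ .$$

Furthermore, $|\dot\nu|\le\nu^2\|\dot Q\|$, and the Jacobian of $y\mapsto w$ has operator norm at most $2/(1+\|y\|^2)$. Together these give

$$\|\dot Q\|\le\frac{2.1}{\sqrt t},\qquad\|(YQ)^{\boldsymbol\cdot}\|\le\frac{4.2}{\sqrt t},\qquad\frac{|\dot\nu|}\nu\le\frac{2.3}{\sqrt{pt}},\qquad\|\dot w\|\le\frac{2\beta_a+s^{-1/2}}{\sqrt t}.\tag{4}$$

The product rule, with (3), (4) and $\mu\le t$, yields

$$\begin{aligned}\Big(\sum_b\|\dot\xi_{a,b}\|^2\Big)^{1/2}&\le\sqrt\mu\,\Big[|\dot\nu|\big(\|Q\|+\|YQ\|\big)+\nu\big(\|\dot Q\|+\|(YQ)^{\boldsymbol\cdot}\|+\|YQ\|\,\|\dot w\|\big)\Big]\\&\le\frac{11}{\sqrt p}+2.3\sqrt\theta\,\beta_a .\end{aligned}$$

Taking the Euclidean norm over $a$ gives $\sum_{a,b}\|\dot\xi_{a,b}\|^2\le(11\theta+2.3\sqrt\theta)^2\le0.34^2<1/8$.

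For $\zeta$, note that $\|F\|\le\sqrt s$ and $\|F\|_{\rm op}\le5/4$, and that

$$\|\dot F\|\le\|\dot w\|\big(\|YQ\|+1\big)+\tfrac12\|(YQ)^{\boldsymbol\cdot}\|+\|\dot Q\|\le\frac{2.3\sqrt s\,\beta_a+5.4}{\sqrt t}.$$

The logarithmic derivative of $\nu^2/\sqrt t$ is at most $1.5/\sqrt{st}$ in absolute value. Hence

$$\|\dot\zeta_a\|\le\frac{\mu\nu^2}{\sqrt t}\Big(\frac{1.5\|F\|}{\sqrt{st}}+\|\dot F\|+\|F\|_{\rm op}\|\dot Q\|\Big)\le\frac{2.6\sqrt s\,\beta_a+11}p .$$

Since $\sum_a\beta_a\le\sqrt r$, we obtain $\|\dot\zeta\|\le2.6\,\theta^{3/2}+11\theta^2<1/16$. ∎

**Proof of Lemma 3.** Here $\theta\le1/(100\kappa)$, so Lemma 2 applies and $25\theta\gamma\le H/4$. Write $x=x^j$, $E_j=xx^T-M$ and $G_j=\nabla\phi_j(xx^T)$. For any direction $u$, with $Z=xu^T+ux^T$,

$$\langle\nabla f_j(x),u\rangle=\langle G_j,Z\rangle,\qquad\nabla^2f_j(x)[u,u]=2\langle G_j,uu^T\rangle+\nabla^2\phi_j(xx^T)[Z,Z].$$

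By Lemma 2(a) the terms containing $\zeta$ cancel in the next expression. Lemma 2(b) and Assumption 1(b) then give

$$\langle\nabla f_j(x),x+2\zeta(x)\rangle-\sum_i\nabla^2f_j(x)[\xi_i,\xi_i]\ge2\langle G_j,E_j\rangle-\frac H4\|E_j\|^2 .$$

Applying Lemma 2(c) on each edge gives

$$\mathcal D(\mathbf x,\boldsymbol\eta)-\sum_i\mathcal D(\boldsymbol\xi_i)\ge\big(1-\tfrac18-\tfrac18\big)\mathcal D(\mathbf x).$$

Adding these bounds, we find for every $\mathbf x$ that

$$\langle\nabla V,\boldsymbol\eta\rangle-\sum_i\nabla^2V[\boldsymbol\xi_i,\boldsymbol\xi_i]\ge2\sum_j\langle G_j,E_j\rangle+\frac3{4\alpha}\mathcal D(\mathbf x)-\frac H4\sum_j\|E_j\|^2.\tag{5}$$

Convexity and $\phi_j(M)=0$ give $\langle G_j,E_j\rangle\ge f_j(x^j)\ge0$. So the first two terms on the right add up to at least $\frac32V$. By Lemma 1, the last term is at least $-V$. ∎

**Proof of Theorem 1.** (a) By convexity and Assumption 1(d), whenever $\|x\|\ge R/2$,

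$$\langle\nabla f_j(x),x\rangle=2\langle\nabla\phi_j(xx^T),xx^T\rangle\ge2\big(f_j(x)-f_j(0)\big)\ge2\|x\|.\tag{6}$$

At a critical point, an agent $j$ of largest norm satisfies

$$\alpha\langle\nabla f_j(x^j),x^j\rangle=\sum_l\pi_{jl}\langle x^l-x^j,x^j\rangle\le0.$$

So every critical point lies in $\mathcal B^N$. At a second-order critical point, (2) gives $V=0$. Connectivity then gives consensus, and Lemma 1 gives $x^j(x^j)^T=M$.

(b) The derivation of (5) used only Lemma 2 and Assumption 1(b). It therefore applies to every $M\succeq0$ with $1\le\operatorname{rank}M\le r$. Strong convexity gives

$$\langle G_j,E_j\rangle\ge f_j(x^j)-\phi_j(M)+\frac H2\|E_j\|^2.$$

The left side of (5) is nonpositive at a second-order critical point, and the claim follows. The case $M=0$ follows by continuity. ∎

**Proof of Proposition 1.** (a) This is a variant of the counterexamples in [12]. Let $\theta=\sqrt{r/p}$ and $M=\operatorname{diag}(I_r,0)$. Let $x$ have upper block $0$ and lower block $\sqrt\theta I_p$. Then $X=xx^T$ and $M$ are orthogonal and have the same norm.

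Define a self-adjoint operator by $\mathcal AM=2M+X$ and $\mathcal AX=M+X$, with $\mathcal A=\theta^{-1}I$ on the orthogonal complement of $M$ and $X$. Its eigenvalues are $(3\pm\sqrt5)/2$ and $1/\theta$. Thus $\phi(Z)=\frac12\langle Z-M,\mathcal A(Z-M)\rangle$ has $\kappa\le7/\theta$.

We have $\nabla\phi(X)=-M$ and $Mx=0$, so $x$ is critical. For a direction $u$ with upper block $u_1$, the off-diagonal blocks of $xu^T+ux^T$ have total squared norm $2\theta\|u_1\|^2$. They lie in the eigenspace for $1/\theta$, so

$$\nabla^2f(x)[u,u]\ge-2\|u_1\|^2+2\|u_1\|^2=0.$$

Hence $(x,\dots,x)$ is second-order critical for $V$, and $\phi(X)>0$.

(b) Take $f(x)=\frac14(x^2-1)^2$, whose only second-order critical points are $\pm1$. Take $\pi_{12}=\alpha/4$, so that $1-\lambda_2(\Pi)=\alpha/2$. At $x^1=-x^2=1/\sqrt2$ we have $\nabla V=0$ and $f''=1/2$, so $\nabla^2V\succ0$. Padding with zeros gives a disagreeing critical point at every width. ∎

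### 7.2 Proofs of the convergence results

**Lemma 5.** Under Assumptions 1–3, with exact gradients or under Assumption 4, the update maps $\mathcal B^N$ into itself and its interior into its interior. On $\mathcal B^N$,

$$\nabla^2V\succeq-\Lambda I,\qquad\alpha\|\nabla^2V\|_{\rm op}\le\tfrac{11}{12},\qquad0\le V\le N\Lambda^2/\alpha .$$

*Proof.* By (6), exact gradients also satisfy Assumption 4(b). The new model of agent $j$ is a convex combination of its neighbors' models and $x-\beta g$. Here $x=x^j_k$, $g=g_j(x)$ and $\beta=\alpha/\pi_{jj}\le3/(8\Lambda^2)$.

If $\|x\|\ge R/2$, then $\|x-\beta g\|^2\le\|x\|^2-\beta R+\beta^2\Lambda^2\le\|x\|^2$. Otherwise, $\|x-\beta g\|\le R/2+3/8<R$. This proves invariance. The remaining bounds follow from $0\preceq I-\Pi\preceq\frac23I$ and $\alpha\Lambda\le\frac14$. ∎

**Proof of Theorem 2.** We use two published results.

- For a $C^1$ function $V$ that is semialgebraic or real analytic, a bounded sequence converges to a critical point if, for some $a,b>0$ and all $k$, it satisfies $V(\mathbf x_{k+1})\le V(\mathbf x_k)-a\|\mathbf x_{k+1}-\mathbf x_k\|^2$ and $\|\nabla V(\mathbf x_{k+1})\|\le b\|\mathbf x_{k+1}-\mathbf x_k\|$ [19].
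- Let $V$ be $C^2$ on an open convex set that gradient descent maps into itself, with $\alpha\sup\|\nabla^2V\|_{\rm op}<1$. Then the initial points that converge to a critical point with a negative Hessian eigenvalue have measure zero [20].

By Lemma 5, the first result applies with $a=1/(2\alpha)$ and $b=2/\alpha$, and the second applies on the interior of $\mathcal B^N$. So almost every trajectory converges to a second-order critical point. Theorem 1(a) completes the proof. ∎

**Proof of Lemma 4.** By Lemma 5,

$$\mathbb EV(\mathbf x_{k+1})\le\mathbb EV(\mathbf x_k)-\frac\alpha2\mathbb E\|\nabla V(\mathbf x_k)\|^2+\frac\alpha2N\sigma^2 .$$

Over any $T$ consecutive iterations, the average of $\mathbb E\|\nabla V\|^2$ is therefore at most $N\sigma^2+2N\Lambda^2/(\alpha^2T)\le3\Lambda^2N\sigma^2$. This proves the first claim.

It also shows that the mean squared step over any such window is at most $4\Lambda^2N\alpha^2\sigma^2$. By Cauchy–Schwarz, $\mathbf y_i=\mathbf x_{k+i}-\mathbf x_k$ satisfies

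$$\bar{\mathbb E}\|\mathbf y_i\|^2\le4\Lambda^2N(i\alpha\sigma)^2\quad\text{for every }i\ge0.\tag{7}$$

Fix $k$ and let $\mathcal H=\nabla^2V(\mathbf x_k)$. Let $\mathcal P$ be the projection onto its eigenspaces with eigenvalue below $-\varepsilon$, and let $\mathcal A=(I-\alpha\mathcal H)^{-1}\mathcal P$. Then

$$\tfrac45\mathcal P\preceq\mathcal A\preceq(1+\alpha\varepsilon)^{-1}\mathcal P.$$

The update can be written as

$$\mathbf y_{i+1}=(I-\alpha\mathcal H)\mathbf y_i-\alpha\big[\nabla V(\mathbf x_k)+\mathbf e_i+\sigma\boldsymbol\omega_{k+i}\big].$$

Because the penalty is quadratic, $e_i^j$ is the Taylor remainder of $\nabla f_j$ alone. So

$$\|e_i^j\|\le\min\big\{\tfrac\Lambda2\|y_i^j\|^2,\ 2\Lambda\|y_i^j\|\big\}\le\Lambda\|y_i^j\|^{3/2}.$$

Multiply the update by $\mathcal A^{i+1}$ and sum over $i$. The sum telescopes, $\mathbf y_0=0$, and the $\mathbf y_i$ are bounded. Hence

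$$\sum_{i\ge0}\mathcal A^{i+1}\big[\nabla V(\mathbf x_k)+\mathbf e_i+\sigma\boldsymbol\omega_{k+i}\big]=0 .$$

The brackets are uniformly bounded, so we may pair this identity with $\boldsymbol\omega_k$ and take expectations term by term. The terms with $\nabla V(\mathbf x_k)$ and with later noise vanish. The covariance bound then gives

$$\frac{4\sigma}{5\Lambda}\mathbb E\,\iota_k\le\sigma\,\mathbb E\langle\boldsymbol\omega_k,\mathcal A\boldsymbol\omega_k\rangle=-\sum_{i\ge1}\mathbb E\langle\mathbf z_i,\mathbf e_i\rangle,\qquad\mathbf z_i:=\mathcal A^{i+1}\boldsymbol\omega_k.\tag{8}$$

Given the past, each coordinate of $\mathbf z_i$ has the form $\sum_l\langle v^l,\omega^l_k\rangle$ with $\|\mathbf v\|\le(1+\alpha\varepsilon)^{-i}$. By independence, its fourth moment is at most $3\|\mathbf v\|^4$. Taking traces in Assumption 4(a) shows that $dp\le\Lambda$. Therefore $\mathbb E\|z_i^j\|^4\le3\Lambda^2(1+\alpha\varepsilon)^{-4i}$. Hölder's inequality and (7) give

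$$\bar{\mathbb E}|\langle\mathbf z_i,\mathbf e_i\rangle|\le\Lambda\Big(\sum_j\bar{\mathbb E}\|z_i^j\|^4\Big)^{1/4}\big(\bar{\mathbb E}\|\mathbf y_i\|^2\big)^{3/4}\le CN(1+\alpha\varepsilon)^{-i}(i\alpha\sigma)^{3/2}.$$

The sum over $i$ is at most $CN(\alpha\sigma)^{3/2}(\alpha\varepsilon)^{-5/2}$. Averaging (8) over $k$ proves the second claim. ∎

**Proof of Theorem 3.** Let $K=K(\alpha\varepsilon)$ and fix a corresponding partition into blocks $J$. At $\mathbf x=\mathbf x_k$, let $\boldsymbol\xi_{i,J}$ agree with $\boldsymbol\xi_i$ on $J$ and vanish elsewhere. Keep $\mathcal H$ and $\mathcal P$ from the previous proof.

Only edges between blocks are affected by this restriction. By Lemma 2(d),

$$\sum_{i,J}\mathcal H[\boldsymbol\xi_{i,J},\boldsymbol\xi_{i,J}]-\sum_i\mathcal H[\boldsymbol\xi_i,\boldsymbol\xi_i]=\frac2\alpha\sum_{\substack{j<l\text{ in}\\\text{different blocks}}}\pi_{jl}\sum_i\langle\xi_i(x^j),\xi_i(x^l)\rangle\le4\Lambda\varepsilon N .$$

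Lemma 2(d) also gives $\sum_{i,J}\|\boldsymbol\xi_{i,J}\|^2\le2\Lambda N$. For every unit vector $\mathbf v$, Cauchy–Schwarz on each block gives $\sum_{i,J}\langle\mathbf v,\boldsymbol\xi_{i,J}\rangle^2\le2\Lambda K$. Since $\mathcal H\succeq-\varepsilon I-\Lambda\mathcal P$ and $\mathcal P$ has rank $\iota_k$,

$$\sum_{i,J}\mathcal H[\boldsymbol\xi_{i,J},\boldsymbol\xi_{i,J}]\ge-2\Lambda\varepsilon N-2\Lambda^2K\iota_k .$$

By Lemma 2(c) and (d), $\|\boldsymbol\eta\|\le2\Lambda\sqrt N$. Inequality (2) now yields

$$\tfrac12V(\mathbf x_k)\le2\Lambda\sqrt N\,\|\nabla V(\mathbf x_k)\|+6\Lambda\varepsilon N+2\Lambda^2K\iota_k .$$

By Lemma 4,

$$\frac1N\bar{\mathbb E}V(\mathbf x_k)\le C\big(\sigma+\varepsilon+K\sigma^{1/2}\alpha^{-1}\varepsilon^{-5/2}\big).$$

Under the condition on $\sigma$, each of the three terms in parentheses is at most $\varepsilon$. ∎

### 7.3 Proof for deep ReLU networks

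**Proof of Theorem 4.** We drop the agent index. For any quantity held by each agent, $\mathcal D$ is applied to the resulting family. A prime marks a neighbor's quantity, and $w$ is the matrix with rows $w_i$. The hypothesis forces $\Psi\ne0$, and hence $\rho>0$.

*Step 1: the layers are balanced.* Multiplying $(W_h,b_h)$ by $\beta>0$ and $W_{h+1}$ by $1/\beta$ at every agent leaves all losses unchanged, where $W_{q+1}=A^T$. Minimality at $\beta=1$ gives $\mathcal D(W_h)+\mathcal D(b_h)=\mathcal D(W_{h+1})$. With $D_0=\mathcal D(A)$, this implies

$$\mathcal D(w)=D_0,\qquad\mathcal D(\vartheta)\le qD_0 .$$

To prove consensus, it is therefore enough to show that $D_0=0$.

*Step 2: the feature spaces vary slowly.* Let $P=\Psi^T(\Psi\Psi^T)^{-1}\Psi$. Setting $w_i=0$ zeroes column $i$ of $\Psi$, so this column has norm at most $G\rho$. Hence $P_{ii}\le1/144$.

The projections $P$ and $P'$ have equal rank, so $\|P-P'\|^2=2\|P(I-P')\|^2$. Also,

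$$P(I-P')=\Psi^T(\Psi\Psi^T)^{-1}(\Psi-\Psi')(I-P').$$

It follows that

$$\mathcal D(P)\le\frac{2G^2\mathcal D(\vartheta)}{144\,cq\,G^2\rho^2}\le\frac{D_0}{64\,c\rho^2}.\tag{9}$$

*Step 3: a second variation.* Let $\Gamma\in\mathbb R^{m\times c}$ be a standard Gaussian matrix with rows $\Gamma_i$, shared by all agents. At each agent put

$$S=\operatorname{diag}\big(\langle a_i,\Gamma_i\rangle\big),\qquad\dot A=7\rho^2\Gamma-P(7\rho^2\Gamma+SA).$$

Replace $(w,A)$ by $((I+tS)w,\ A+t\dot A)$. Since $\Psi(SA+\dot A)=0$, positive homogeneity shows that for small $|t|$ the network output is

$$\Psi(I+tS)(A+t\dot A)=\Psi A+t^2\Psi S\dot A .$$

Stationarity of $V$ in the output weights gives $\sum_j\langle\nabla\ell_j,\Psi^jU^j\rangle=-\mathcal D(A,U)/\alpha$ for every family $(U^j)$. The coefficient of $t^2$ in $V$ must be nonnegative, so

$$2\mathcal D(A,S\dot A)\le\mathcal D(\dot A)+\mathcal D(Sw).\tag{10}$$

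*Step 4: expectations.* We bound the expectation of each term in (10).

First, $\mathbb E[S\dot A]=7\rho^2A-U$, where $U$ has rows $P_{ii}(7\rho^2+\|a_i\|^2)a_i$. On each edge,

$$\|U-U'\|\le8\rho^3\|P-P'\|+\tfrac{10}{144}\rho^2\|A-A'\|.$$

By (9), $\mathcal D(U)\le4\rho^4D_0$. So the left side of (10) has expectation at least $2(7-2)\rho^2D_0=10\rho^2D_0$.

Second, row $i$ of $Sw$ is $w_ia_i^T\Gamma_i$. Hence $\mathbb E\mathcal D(Sw)\le2\rho^2(\mathcal D(w)+\mathcal D(A))=4\rho^2D_0$.

Third, on each edge,

$$\dot A-\dot A'=-(P-P')(7\rho^2\Gamma+SA)-P'(SA-S'A').$$

In each product, the right factor has independent centered rows. So the first product has second moment at most $64c\rho^4\|P-P'\|^2$. The second has second moment

$$\sum_iP'_{ii}\,\|a_ia_i^T-a_i'(a_i')^T\|^2\le\frac{\rho^2}{36}\|A-A'\|^2.$$

By (9) and the triangle inequality, $\mathbb E\mathcal D(\dot A)\le(1+\frac16)^2\rho^2D_0\le2\rho^2D_0$.

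Thus (10) gives $10\rho^2D_0\le6\rho^2D_0$. So $D_0=0$ and the agents agree. Stationarity in $A^j$ now reads $\Psi^T\nabla\ell_j=0$. Since $\Psi$ has full row rank, $\nabla\ell_j=0$. By convexity, the common model minimizes every $f_j$. ∎
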